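# The Approximation Threshold of Maximum Likelihood Topic Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Topic models are usually fitted by heuristically maximizing likelihood. We ask how close to the maximum an efficient algorithm can promise to come. For models with $K$ topics, we show that the best polynomial-time approximation ratio for perplexity is $K/(\log K)^{1+o(1)}$, unless NP has randomized subexponential-time algorithms. The unigram model, which has no topic structure at all, already achieves ratio $K$. We give an algorithm that achieves $O(K/\log K)$ on every corpus using only word co-occurrences. For the lower bound, we construct corpora on which a model made entirely of anchor words improves on the unigram perplexity by a factor $K/(\log K)^{1+o(1)}$. Yet no efficient algorithm can guarantee a factor $1+\epsilon$, even with any constant number of topics. For latent Dirichlet allocation we rule out ratio $K^{1/14}$.

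## 1 Introduction

A topic model explains a corpus by a small number of distributions over words, mixed in different proportions in different documents. The standard fitting methods, variational inference (Blei et al., 2003) and Gibbs sampling (Griffiths and Steyvers, 2004), are driven by the likelihood. Their results are compared by perplexity, the reciprocal of the likelihood per word. Neither method comes with a bound on how far its answer is from the optimum.

Algorithms with guarantees solve a different problem: they assume that the corpus was sampled from a topic model and recover its parameters. Arora, Ge and Moitra (2012) do so when each topic has an *anchor word*, which no other topic can produce, and Arora et al. (2013) make this approach practical. Other results use a Dirichlet prior (Anandkumar et al., 2012) or weaker geometric conditions (Huang et al., 2016; Barbarino et al., 2025). Arora et al. (2013) present their algorithm as progress toward reconciling recovery with maximum likelihood, which is meaningful even when the model is wrong. What, then, can be guaranteed about likelihood on an arbitrary corpus?

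Exact maximization is NP-hard for two topics, even if the optimal topics have anchor words (Arora, Ge and Moitra, 2012). Hardness is also known for inference in a single document (Sontag and Roy, 2011) and for nonnegative matrix factorization (Vavasis, 2009; Vandaele, 2026). To our knowledge, no earlier result excludes an algorithm that always comes within one percent of the optimal perplexity, and no earlier algorithm has a worst-case ratio $o(K)$.

We nearly close this gap, with three results. First, we give an algorithm with ratio $O(K/\log K)$ that makes no assumption about the corpus. Second, we show that this ratio is optimal up to a factor $(\log K)^{o(1)}$. The lower bound holds when every word of the competing model is an anchor, and when the algorithm may use any constant number of topics. Third, we prove a polynomial lower bound for latent Dirichlet allocation (LDA) itself. Thus a guarantee substantially better than that of the unigram model needs an assumption on the data. It is not enough to assume that some separable model fits the data much better than the unigram model.

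## 2 Background

A *corpus* is a multiset of documents, each a sequence $\mathbf w=(w_1,\dots,w_D)$ of $D\ge2$ words from a vocabulary of size $V$. Expectations over $\mathbf w$ refer to a uniformly random document of the corpus. Let $p(w)>0$ be the frequency of word $w$. Let $Q$ be the joint distribution of the words in two distinct random positions of a random document.

A *topic model* consists of a $V\times K$ matrix $A$, whose columns are distributions, and an arbitrary prior $\tau$ on topic proportions. It gives a document the probability
$$P(\mathbf w)=\mathbb E_{\theta\sim\tau}\prod_{i=1}^D (A\theta)_{w_i}.$$
This is the class of admixture models studied by Arora et al. (2013). A Dirichlet prior gives LDA, and a prior supported on the standard basis vectors gives a *mixture of unigrams*. The *perplexity* of $P$ is $\exp(-\frac1D\mathbb E\ln P(\mathbf w))$. The *unigram model* has the single topic $p$.

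**Definition 2.1.** The *gain* of a model is
$$G(P)=\frac1D\,\mathbb E\ln\frac{P(\mathbf w)}{\prod_i p(w_i)}.$$
Let $\mathrm{OPT}_K$ be the supremum of the gain over models with at most $K$ topics. An algorithm has *ratio* $C$ if it outputs a topic model with gain at least $\mathrm{OPT}_K-\ln C$.

So $e^{G(P)}$ is the factor by which $P$ improves on the unigram perplexity, and ratio $C$ means perplexity within a factor $C$ of optimal. The unigram model has ratio $K$. Indeed, if $\bar A$ is the average column of $A$, then $A\theta\le K\bar A$, so $G(P)\le\ln K-\mathrm{KL}(p\|\bar A)\le\ln K$.

Our lower bounds use the assumption under which Khot (2006) ruled out approximation schemes for minimum bisection. It follows from the randomized Exponential Time Hypothesis.

**Assumption 2.2.** For some $\varepsilon>0$, 3SAT on formulas of size $n$ has no randomized algorithm with running time $2^{O(n^\varepsilon)}$.

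Our reductions are deterministic, so the deterministic version of the assumption suffices against deterministic algorithms.

## 3 A Semidefinite Approach to Beating the Unigram Model

If a model has gain close to $\ln K$, then most words nearly determine their topic and most documents use few topics. We can then represent words by vectors that are correlated within documents but almost orthogonal overall. Given vectors $u_w$, write $\bar u=\frac1D\sum_i u_{w_i}$, and let
$$\rho=\max\Big\{\mathbb E\|\bar u\|^2\;:\;\|u_w\|\le1,\quad \sum_{w,w'}p(w)p(w')\langle u_w,u_{w'}\rangle^2\le K^{-1/2}\Big\}.\tag{1}$$
This is a convex program in the Gram matrix of the vectors. It depends on the corpus only through $Q$ and $D$.

> **Algorithm 1. GaussianTopics**
>
> 1. Solve (1) to additive accuracy $1/\ln K$.
> 2. Draw $J=\lfloor K^{1/32}\rfloor$ standard Gaussian vectors $g_j$. Let $\mu$ be the expected maximum of $J$ independent standard Gaussians.
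> 3. For each $j\le J$ and each integer $0\le\beta\le\mu$, form the topic $w\mapsto p(w)e^{\beta\langle g_j,u_w\rangle}/Z_{j,\beta}$, where $Z_{j,\beta}$ is the normalizing constant.
> 4. Return the uniform mixture of these unigrams.

**Theorem 3.1.** *There is a randomized algorithm with ratio $O(K/\log K)$ that uses at most $K$ topics and runs in time polynomial in $K$ and the size of the corpus.*

For bounded $K$ the unigram model suffices. For large $K$ the theorem follows from two lemmas, proved in Appendix A. Put $\rho'=\rho+1/\ln K$.

**Lemma 3.2.** $\mathrm{OPT}_K\le(1-1/D)\ln(K\rho')+O(1)$.

**Lemma 3.3.** *For an absolute constant $c>0$, the expected gain of Algorithm 1 is at least $c\rho\ln K-\frac{\ln K}{16D}-O(1)$.*

The optimum grows only logarithmically with $\rho$, while the gain of the algorithm grows linearly. The worst case is $\rho\approx1/\ln K$.

## 4 A Quasi-Random Corpus That Hides Its Topics

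Our main result is that very little more is possible.

**Theorem 4.1.** *There are absolute constants $c,K_0$ with the following property. Fix any $K\ge K_0$, any $K'$ and any $\epsilon>0$. Under Assumption 2.2, no polynomial-time algorithm distinguishes between these two kinds of corpora:*

- *(Yes) Some model with at most $K$ topics, in which every word is an anchor word, has*
$$e^{G}\ge\frac{K}{\ln K\cdot\exp(c\sqrt{\ln\ln K})}.$$
- *(No) Every model with at most $K'$ topics has $G\le\epsilon$.*

*Moreover, no polynomial-time algorithm can find, for every Yes corpus, a matrix of $K'$ topics that has gain more than $\epsilon$ under some prior.*

The good model in Theorem 4.1 uses a specially chosen prior. A polynomial gap remains when the prior is a standard one.

**Theorem 4.2.** *Theorem 4.1 also holds with this Yes case: some LDA model with $K$ topics and symmetric hyperparameter $1/K$ has $e^G\ge K^{1/14}$. The same is true for mixtures of $K$ unigrams. Documents of length $64$ suffice.*

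In the No case, the words of a document will look independent to every test that examines them one at a time and multiplies the results.

**Definition 4.3.** A corpus is *$\delta$-quasi-random* if all functions $f_1,\dots,f_D$ from words to $[-1,1]$ satisfy
$$\Big|\mathbb E\prod_i f_i(w_i)-\prod_i\mathbb E f_i(w_i)\Big|\le\delta.$$

In the Yes case, the words will carry hidden labels, and the labels of a document will lie in a code of small dimension. The code comes from a graph.

**Definition 4.4.** A *$(D,\ell)$-graph* is a graph whose edges are partitioned into $D\ge2$ induced matchings of $\ell$ edges each. We write $(i,b)$ for the $b$-th edge of the $i$-th matching.

**Theorem 4.5.** *Fix a $(D,\ell)$-graph with $v$ vertices, and fix $\delta,\varepsilon>0$. There is a subspace $\mathcal C\subseteq(\mathbb F_2^\ell)^D$ of dimension at most $v+\ell(1+\lceil\log_2D\rceil)$, and a deterministic $2^{O(n^\varepsilon)}$-time reduction from 3SAT to corpora with documents of length $D$, such that:*

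- *If the formula is satisfiable, there is a labeling $L$ of the words by $\mathbb F_2^\ell$ for which $(L(w_1),\dots,L(w_D))\in\mathcal C$ with probability at least $1-\delta$. Each $L(w_i)$ is within total variation distance $\delta$ of uniform.*
- *If the formula is unsatisfiable, the corpus is $\delta$-quasi-random.*

We describe the construction here. Appendix B analyzes it, and Appendix C derives Theorems 4.1 and 4.2. In the construction, "constant" means independent of $n$, and $o(1)$ refers to $n\to\infty$ with all constants fixed. We assume that $n$ is large.

Let $\mathbb F$ be the field with $q=2^m$ elements, where $m=\Theta(n^{\varepsilon/2})$, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be the trace. An *atom* is a matrix $X\in\mathbb F^{m\times d}$, for a constant $d$. A *form* is an alternating $d$-linear form $\sigma$ on $\mathbb F^m$. We write $\sigma(X)$ for its value on the columns of $X$, and extend $\sigma$ additively to lists and multisets of atoms. For each $X$ and each $\omega\in\mathbb F^d$,
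$$u\mapsto\sigma(X+u\omega^T)\ \text{ is affine in }u\in\mathbb F^m,\tag{2}$$
because terms containing $u$ twice vanish. This is why the dimension of $\mathcal C$ does not depend on $d$.

A *check* is a list of $T$ atoms together with a system of homogeneous linear equations in $T$ unknowns. A form *passes* the check if its values on the atoms solve the system. The distributions in the next two lemmas can be sampled in time $2^{O(m^2)}$ from $O(m^2)$ random bits.

**Lemma 4.6.** *For every $\eta>0$ there are constants $d,T$ such that a formula determines a value $m=\Theta(n^{\varepsilon/2})$ and a random check with the following properties. If the formula is satisfiable, some nonzero form passes with probability at least $1-\eta$. Otherwise, each nonzero form passes with probability at most $\eta$.*

A low-degree test turns this into a three-query test in which one query looks independent of the other two.

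**Lemma 4.7.** *For every $\gamma>0$ there are constants $d,\Lambda$ such that a formula determines a value $m=\Theta(n^{\varepsilon/2})$ and a random triple $(x,y,z)$ with the following properties. Here $z$ is an atom, and $x,y$ are lists of $\Lambda$ atoms with a common marginal law $\mu_0$.*

- *If the formula is satisfiable, some nonzero form has $\sigma(z)=\sigma(x)+\sigma(y)$ with probability at least $1-\gamma$.*
- *Otherwise, for all $[-1,1]$-valued functions $F,F',H$ and a uniform atom $U$,*
$$\big|\mathbb E[F(x)F'(y)H(z)]-\mathbb E[F(x)F'(y)]\,\mathbb E H(U)\big|\le\gamma.$$

The lists $x$ and $y$ are visibly correlated, and we must conceal this. For $0\le k\le\Lambda d$, let $\mu_k$ be the law of a sample from $\mu_0$ after the first $k$ of its $\Lambda d$ columns are replaced by independent uniform vectors. Thus $\mu_{\Lambda d}$ produces $\Lambda$ independent uniform atoms.

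A *word* is an $\ell$-tuple of multisets of atoms. We call the $b$-th multiset of the $i$-th word of a document *slot* $(i,b)$, and identify it with edge $(i,b)$ of the graph. Assign distinct vectors $(i_1,\dots,i_s)\in\mathbb F_2^s$ to the positions $i\in[D]$, where $s=\lceil\log_2D\rceil$. A *random shift* is the map $u(i)=\sum_r i_ru_r$, with $u_1,\dots,u_s$ independent and uniform in $\mathbb F^m$.

> **Algorithm 2. SampleDocument** (with constants $R,R_0,\dots,R_{\Lambda d}$)
>
> Start with empty slots and add the following packets, all independent.
>
> - **Test packets,** $R$ for each edge $\{a,a'\}$. Draw $(x,y,z)$. Add $z$ to this edge, $x$ to every other edge at $a$, and $y$ to every other edge at $a'$.
> - **Line packets,** $\Lambda R_{\Lambda d}$ for each $b\in[\ell]$. Draw a uniform atom $X$, a uniform $\omega\in\mathbb F^d$ and a random shift $u$. For each $i$, add $X+u(i)\omega^T$ to slot $(i,b)$.
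> - **Cover packets of level $k$,** $R_k$ for each slot $(j,b)$ and each $0\le k<\Lambda d$. Draw $Y\sim\mu_k$ and a random shift $u$. For each $i$, add to slot $(i,b)$ the list obtained from $Y$ by adding $u(i)+u(j)$ to its column number $k+1$.

The corpus contains one document for each setting of the random bits. A slot is a multiset, so it does not record which packet supplied which atom. The following lemma measures what is forgotten. We write $+$ for union of multisets.

**Lemma 4.8.** *Let $Y_0,\dots,Y_k$ be independent, identically distributed lists of atoms, and let $f$ map multisets to $[-1,1]$. Then $\mathbb E[f(Y_0+\dots+Y_k)\mid Y_0]$ has variance at most $1/(k+1)$.*

When the formula is unsatisfiable, the test packets give each slot a few atoms that behave like independent noise. That noise conceals one line packet, whose atoms then serve as further noise. The errors in this process are summable, so a fixed number of tests conceals any constant number of line packets. The line packets conceal the cover packets, one level at a time. Finally, the cover packets conceal the lists $x$ and $y$ left over from the tests.

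**Related work.** Feige (2002) obtained quasi-random instances from an average-case assumption. Khot (2006) obtained them under Assumption 2.2, and we follow him in starting from the minimum distance of codes and encoding witnesses by polynomials of constant degree. His number of queries grows as $\varepsilon$ shrinks, and his Yes case exceeds the random baseline by a factor of about two. We need a code of small rate, with $\delta$ and $\varepsilon$ independent of the number of queries.

Several other ingredients have precedents:

- Lemma 4.7 is in the spirit of the mixing verifier of Holmerin and Khot (2004).
- Placing tests on a graph is due to Samorodnitsky and Trevisan (2000). Håstad and Wigderson (2003) brought induced matchings to such tests.
- Chan (2016) decouples one query at a time by summing instances. Raghavendra, Steurer and Tulsiani (2012) hide structure by discarding the order of coordinates.
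- Our treatment of line packets is a Lindeberg argument with nearly pairwise independent variables, as in Mossel (2010). Golowich (2023) uses low-rank matrices to reconcile linear relations with expansion.
- Lemma 4.8 is a standard fact (see Dembo et al., 2001).
- Algorithm 1 combines the rounding of Frieze and Jerrum (1997) with a bound on global correlation, as used by Raghavendra and Tan (2012).

## 5 Conclusions

For general topic models, the best ratio that an efficient algorithm can guarantee for perplexity is $K/(\log K)^{1+o(1)}$. The lower bound applies to variational inference, to Gibbs sampling run for polynomially many steps, and to any polynomial-time combination of these with anchor word methods.

Our hard corpora are not samples from a topic model, so the results are consistent with the recovery theorems and with the success of heuristics on natural text. Several questions remain. The two bounds differ by a factor $\exp(O(\sqrt{\log\log K}))$. For LDA, the right exponent lies between $1/14$ and $1$. Our assumption is stronger than $\mathrm P\ne\mathrm{NP}$. Finally, we have not treated the objective in which topic proportions are optimized for each document instead of being integrated out.

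## A Proof for the Rounding Algorithm

Throughout this appendix $K$ exceeds a large absolute constant.

**Proof of Lemma 3.2.** Shuffle each document at random. This changes neither the gain nor $\bar u$, and now each $w_i$ has law $p$. Fix a model $(A,\tau)$ of finite gain. Let $\kappa=\mathrm{KL}(p\|\bar A)$, and define probability vectors $\pi_w(k)=A_{w,k}/(K\bar A_w)$.

Call $w$ *bad* if $p(w)>K^{1/4}\bar A_w$. Every word contributes at least $-\bar A_w$ to $\kappa$, so the bad words have total frequency at most $4(\kappa+1)/\ln K$.

Set $u_w(k)=\sqrt{\pi_w(k)}$ if $w$ is not bad and $\pi_w(k)\ge K^{-1/4}$, and set $u_w(k)=0$ otherwise. Each $u_w$ has at most $K^{1/4}$ nonzero entries, so $u_wu_w^T\preceq K^{1/4}\operatorname{diag}(\pi_w)$ by Cauchy–Schwarz. Hence
$$\Sigma:=\sum_wp(w)u_wu_w^T\preceq K^{1/2}\sum_w\bar A_w\operatorname{diag}(\pi_w)=K^{-1/2}I.$$
Since $\operatorname{tr}\Sigma\le1$, we get $\|\Sigma\|_F^2\le K^{-1/2}$. The vectors are therefore feasible for (1).

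For every probability vector $\theta$,
$$\sqrt{\langle\theta,\pi_w\rangle}\le\langle\sqrt\theta,u_w\rangle+K^{-1/8}+\mathbf 1[w\text{ bad}].$$
The average of the left side over a document is thus at most $t:=\|\bar u\|+K^{-1/8}+b$, where $b$ is the fraction of bad words in the document. By the AM–GM inequality,
$$\prod_{i\ge2}\langle\theta,\pi_{w_i}\rangle\le\Big(\frac{Dt}{D-1}\Big)^{2(D-1)}\le e^2t^{2(D-1)}.$$
Writing $\alpha=\mathbb E_\tau\theta$, we conclude that
$$P(\mathbf w)\le e^2(Kt^2)^{D-1}(A\alpha)_{w_1}\prod_{i\ge2}\bar A_{w_i}.$$
Nonnegativity of $\mathrm{KL}(p\|A\alpha)$ and Jensen's inequality give
$$G(P)\le(1-1/D)(\ln K+\ln\mathbb Et^2-\kappa)+1.$$
Finally, $\mathbb Et^2\le3\big(\rho+K^{-1/4}+4(\kappa+1)/\ln K\big)=O((\kappa+1)\rho')$, and $\ln(\kappa+1)\le\kappa$. ∎

**Proof of Lemma 3.3.** We have $\mu^2=\Theta(\ln K)$ and $\mu^2\le2\ln J$. There are at most $J^2\le K$ topics. Each has $\mathbb EZ_{j,\beta}\le e^{\beta^2/2}$, and
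$$\operatorname{Var}Z_{j,\beta}=\mathop{\mathbb E}_{w,w'\sim p}e^{\beta^2(\|u_w\|^2+\|u_{w'}\|^2)/2}\big(e^{\beta^2\langle u_w,u_{w'}\rangle}-1\big)\le e^{2\beta^2}\mathop{\mathbb E}_{w,w'\sim p}|\langle u_w,u_{w'}\rangle|\le J^4K^{-1/4}.$$
Let $\Delta=\max_{j,\beta}|Z_{j,\beta}-\mathbb EZ_{j,\beta}|$. Then $\mathbb E\Delta^2\le J^6K^{-1/4}\le1$, and $\ln Z_{j,\beta}\le\beta^2/2+\Delta$.

For a given document, keep only the topic with $\beta=\lfloor\mu\|\bar u\|\rfloor$ and with $j$ maximizing $\langle g_j,\bar u\rangle$. In expectation over the Gaussians, the document's contribution to the gain is at least
$$\beta\mu\|\bar u\|-\frac{\beta^2}2-1-\frac{2\ln J}D\ \ge\ \frac{\mu^2\|\bar u\|^2}2-\frac32-\frac{\ln K}{16D}.$$
Now average over documents. The error in solving (1) costs $O(1)$. ∎

**Proof of Theorem 3.1.** Since $K\rho'\ge K^{1/16}$, the two lemmas give
$$\mathbb E[\mathrm{OPT}_K-G]\le\ln(K\rho')-c\rho\ln K+O(1)=\ln\frac K{\ln K}+\ln(1+y)-cy+O(1),$$
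where $y=\rho\ln K$. This is at most $\ln(K/\ln K)+O(1)$. The variable $\mathrm{OPT}_K-G$ is nonnegative. By Markov's inequality, it exceeds this bound by at most $1$ with probability $\Omega(1/\log K)$. Repeat the rounding $O(\log K)$ times and keep the model with the largest gain. This succeeds with probability at least $2/3$. ∎

## B Proof for the Corpus Construction

We use two published results.

**Theorem B.1** (Cheng and Wan, 2012; Austrin and Khot, 2014). *For every constant $C$, the following problem is NP-hard under deterministic reductions. Given a basis of a binary linear code and an integer $h\ge1$, distinguish minimum distance at most $h$ from minimum distance greater than $Ch$.*

**Theorem B.2** (plane-versus-point test in list-decoding form; Raz and Safra, 1997; see also Moshkovitz and Raz, 2008). *There is an absolute constant $c$ such that the following holds for $0<\beta\le1/2$ and $|\mathbb F|\ge(Nd/\beta)^c$. For every $\phi:\mathbb F^N\to\mathbb F$ there is a list of at most $\beta^{-c}$ polynomials of degree at most $d$ with this property. On all but a $\beta$ fraction of affine planes, every polynomial of degree at most $d$ that agrees with $\phi$ on at least a $\beta$ fraction of the plane is the restriction of a member of the list.*

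Our field size $q=2^m$ exceeds every polynomial in $n$, so the hypothesis on $|\mathbb F|$ holds for large $n$.

### B.1 Checks

**Proof of Lemma 4.6.** Assume $\eta\le1/2$. Let $r=\lceil4\ln(1/\eta)\rceil$ and $C=4r/\eta$. Theorem B.1 gives a code of length $N$ and dimension $k$, with coordinate functionals $c_1,\dots,c_N$. Extend it to $\mathbb F$. Its minimum distance does not change, as one sees by expanding a codeword in a basis of $\mathbb F$ over $\mathbb F_2$.

*Converting the gap to a probability.* Take a polynomial-size family of subsets $I\subseteq[N]$ in which elements appear pairwise independently, with a common probability in $[2/(Ch),4/(Ch)]$. For each $I$ in the family and each $\alpha$ in a fixed set of $2N$ field elements, form the functional $\sum_{i\in I}\alpha^ic_i$ on $\mathbb F^k$. Call these functionals $\ell_1,\dots,\ell_{N'}$.

If the codeword of $a\in\mathbb F^k$ has weight at most $h$, then $\ell_t(a)\ne0$ for at most a $4/C$ fraction of the indices $t$. If it has weight more than $Ch$, then $I$ meets its support with probability at least $1/2$, by Chebyshev's inequality. In that event at most $N$ values of $\alpha$ give zero. So $\ell_t(a)\ne0$ for at least a quarter of the indices.

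*Encoding by polynomials.* Let $m_0=\lceil n^{\varepsilon/2}\rceil$, and choose a constant $e$ with $M:=m_0^e\ge\max(k,N')$. Set $d=2e+1$ and $m=5+2em_0$. Fix distinct $s_1,\dots,s_{N'}\in\mathbb F$. Interpolate polynomials $g_j(S)$ of degree less than $M$ such that $\ell_t(a)=\sum_{j=0}^{k-1}g_j(s_t)a_j$. Put $g(S,Y)=\sum_jg_j(S)Y^{M-j}$.

Consider five polynomials $p_1,\dots,p_5$ in $S,Y$, with individual degrees less than $M$, that satisfy
$$p_1(S,Y)=p_1(0,Y),\quad Y^{M-k}p_1=p_2,\quad p_3(S,Y)=p_3(S,0),\quad gp_1=p_4+Y^Mp_3+Y^{M+1}p_5.\tag{3}$$
The first two identities say that $p_1=\sum_{j<k}a_jY^j$ for some $a\in\mathbb F^k$. The other polynomials then exist and are uniquely determined, and $p_3(s_t,0)=\ell_t(a)$. So the solutions of (3) correspond linearly and bijectively to $\mathbb F^k$.

*Encoding by forms.* Split the coordinates of $\mathbb F^m$ into $d$ blocks, the first of size $5$ and the others of size $m_0$. Call a form *transversal* if, for each block, it vanishes on the span of the other blocks. A $d$-set of basis vectors either misses a block or contains one vector from each. So transversal forms correspond bijectively to multilinear forms with one argument in each block.

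These in turn correspond bijectively to five-tuples of polynomials with individual degrees less than $M$. Writing $v(t)=(1,t,\dots,t^{m_0-1})$ and $\mathbf e_i$ for the basis vectors of the first block, the correspondence is
$$p_i(S,Y)=\sigma\big(\mathbf e_i,\ v(S),v(S^{m_0}),\dots,v(S^{m_0^{e-1}}),\ v(Y),v(Y^{m_0}),\dots,v(Y^{m_0^{e-1}})\big).$$
Each value of a polynomial is the value of $\sigma$ on one atom.

*The check.* Require all of the following:

1. For each block, $\sigma$ vanishes on a random atom whose columns are zero in that block.
2. The identities (3) hold at one random point of $\mathbb F^2$.
3. $p_3(s_t,0)=0$ for $r$ independent uniform indices $t$.

This uses a constant number of atoms. If the formula is satisfiable, the form encoding a nonzero codeword of weight at most $h$ fails with probability at most $4r/C=\eta$.

Now suppose the formula is unsatisfiable and $\sigma\ne0$. If $\sigma$ is not transversal or violates (3), it passes with probability at most $\max(d,4M)/q=o(1)$, by the Schwartz–Zippel lemma. Otherwise it encodes some $a\ne0$, and it passes with probability at most $(3/4)^r\le\eta$. ∎

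### B.2 The three-query test

**Proof of Lemma 4.7.** Assume $\gamma\le1$. With $c$ from Theorem B.2, set
$$\gamma_0=\gamma/10,\qquad\beta=\gamma_0^3/2,\qquad\eta=\gamma_0^3\beta^c.$$
Apply Lemma 4.6 with this $\eta$.

*The triple.* Draw a check. Let $t=(T+3)d$. Let $B\in\mathbb F^{m\times t}$ consist of the columns of the $T$ atoms of the check, followed by $3d$ independent uniform columns. For a $d$-subset $I\subseteq[t]$, let $E_I\in\mathbb F^{t\times d}$ have the basis vectors indexed by $I$ as its columns. The atoms of the check are then $BE_{I_1},\dots,BE_{I_T}$ for fixed sets $I_1,\dots,I_T$.

Let $\Psi$ be the space of alternating $d$-linear forms $\psi$ on $\mathbb F^t$ for which the values $\psi(E_{I_1}),\dots,\psi(E_{I_T})$ solve the equations of the check. Then $\sigma$ passes the check exactly when the form $Z\mapsto\sigma(BZ)$ lies in $\Psi$.

Let $\Lambda=\binom td$. For $\xi\in\mathbb F^\Lambda$, put $\langle\psi,\xi\rangle=\sum_I\xi_I\psi(E_I)$. This pairing is nondegenerate. Write $\lambda\cdot X$ for the matrix $X$ with its first column multiplied by $\lambda$.

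Draw uniform $Z\in\mathbb F^{t\times d}$ and $\lambda\in\mathbb F$. Then draw $(\xi,\xi')$ uniformly subject to
$$\langle\psi,\xi+\xi'\rangle=\lambda\psi(Z)\quad\text{for all }\psi\in\Psi.$$
Output
$$x=(\xi_I\cdot BE_I)_I,\qquad y=(\xi'_I\cdot BE_I)_I,\qquad z=\lambda\cdot BZ.$$
Given $B$, each of $\xi,\xi'$ is uniform, so $x$ and $y$ have the same law. A form that passes the check satisfies $\sigma(z)=\sigma(x)+\sigma(y)$. Since $\eta\le\gamma$, this proves the first assertion.

*Fourier expansion.* Suppose the formula is unsatisfiable. Replace $H$ by $(H-\mathbb EH(U))/2$. It now suffices to bound $|\mathbb E[FF'H]|$ by $4\gamma_0+o(1)$.

Let $\chi(a)=(-1)^{\operatorname{Tr}a}$ and $\hat H_X(\alpha)=\mathbb E_\lambda H(\lambda\cdot X)\chi(\alpha\lambda)$. Fix the check and $B$. Regard $F,F'$ as functions of $\xi,\xi'$, and expand them in the characters $\chi(\langle\psi,\cdot\rangle)$. Orthogonality gives
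$$\mathbb E[FF'H\mid\text{check},B]=\sum_{\psi\in\Psi}\hat F(\psi)\hat F'(\psi)\,a(\psi),\qquad a(\psi):=\mathbb E_Z\hat H_{BZ}(\psi(Z)).$$
By Cauchy–Schwarz and Parseval, $\sum_\psi|\hat F(\psi)\hat F'(\psi)|\le1$. So it is enough to show
$$\mathbb E\max_{\psi\in\Psi}|a(\psi)|\le4\gamma_0+o(1).\tag{4}$$

We use the following observation twice. If $Z^0,Z^1,Z^2$ are independent and uniform, then $(BZ^0,BZ^1,BZ^2)$ is $o(1)$-close to uniform. Indeed, the last $3d$ rows of $(Z^0\,Z^1\,Z^2)$ form an invertible matrix with probability $1-o(1)$, and the last $3d$ columns of $B$ are uniform.

*The zero form.* By the observation, $\mathbb E\,a(0)^2=(\mathbb E\hat H_U(0))^2+o(1)$. This is $o(1)$, because $H$ is centered and $\lambda\cdot U$ is $o(1)$-close to uniform.

*Decoding the other forms.* By Parseval, each $X$ has at most $\gamma_0^{-2}$ values $\alpha$ with $|\hat H_X(\alpha)|\ge\gamma_0$. Choose at most $\gamma_0^{-2}$ functions $\phi_j:\mathbb F^{m\times d}\to\mathbb F$ whose values at each $X$ include all these $\alpha$.

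If $|a(\psi)|\ge2\gamma_0$, then $|\hat H_{BZ}(\psi(Z))|\ge\gamma_0$ for at least a $\gamma_0$ fraction of $Z$. Hence, for some $j$,
$$\Pr_Z[\psi(Z)=\phi_j(BZ)]\ge2\beta.\tag{5}$$
Let $\mathcal L_j$ be the list that Theorem B.2 gives for $\phi_j$. These lists depend only on $H$.

Let $\mathcal E_j$ be the event that some form $\psi$ satisfies (5) but differs from $Z\mapsto P(BZ)$ for every $P\in\mathcal L_j$. We claim that $\Pr[\mathcal E_j]\le\beta+o(1)$.

When $\mathcal E_j$ occurs, fix such a $\psi$ and consider the $q^2$ points $Z^0+\alpha Z^1+\alpha'Z^2$ for $\alpha,\alpha'\in\mathbb F$. They are uniform and pairwise independent. So with probability $1-o(1)$, the equality in (5) holds at a $\beta$ fraction of them or more. Also, with probability $1-o(1)$, we have $\psi(Z^0)\ne P(BZ^0)$ for all $P\in\mathcal L_j$.

The image of these points under $B$ is then either degenerate or one of the exceptional planes of Theorem B.2. By the observation, that outcome has overall probability at most $\beta+o(1)$. This proves the claim.

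*Using the check.* Fix a polynomial $P$ of degree at most $d$ on atoms. We claim that $Z\mapsto P(BZ)$ is a nonzero member of $\Psi$ with probability at most $\eta+o(1)$. If $P$ is a form, this follows from Lemma 4.6.

Otherwise $P$ violates one of the identities that define forms: linearity in a column, or vanishing when two columns coincide. Such an identity has degree at most $2d$ in at most $d+1$ vectors and one scalar. With probability $1-o(1)$ it fails when we substitute uniform columns of $B$ and a random scalar. In that event $Z\mapsto P(BZ)$ is not a form, which proves the claim.

Combining the claims, a nonzero $\psi\in\Psi$ with $|a(\psi)|\ge2\gamma_0$ exists with probability at most
$$\gamma_0^{-2}(\beta+\beta^{-c}\eta)+o(1)\le2\gamma_0+o(1).$$
Since $|a(\psi)|\le1$ always, (4) follows. ∎

### B.3 Concealing the packets

**Proof of Lemma 4.8.** Let $W=f(Y_0+\dots+Y_k)$. The $k+1$ variables $\mathbb E[W\mid Y_r]-\mathbb EW$ are projections of $W$ onto mutually orthogonal subspaces, and they have the same law. Their variances sum to at most $\mathbb EW^2\le1$. ∎

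**Proof of Theorem 4.5.** Let $\delta'=\delta/(4(D+1))$. Choose the constants in the following order:

1. Choose $R$ with $2\ell4^D/\sqrt R\le\delta'/2$.
2. Set $\gamma=\delta'/(\ell DR)$, and obtain $d,\Lambda$ from Lemma 4.7.
3. Choose $R_0$ with $\ell D^2R/\sqrt{R_0}\le\delta'$.
4. For $k=0,\dots,\Lambda d-1$, choose $R_{k+1}$ with $\ell D^2R_k/\sqrt{R_{k+1}}\le\delta'/(\Lambda d)$.

Algorithm 2 uses $O(m^2)$ random bits, so the corpus can be written down in time $2^{O(n^\varepsilon)}$.

*The satisfiable case.* Let $\sigma$ be the form from Lemma 4.7. Let the $b$-th bit of $L(w)$ be the value of $\operatorname{Tr}\sigma$ on the $b$-th multiset of $w$. Let $\mathcal C$ consist of the arrays whose entry at the edge $(i,b)=\{a,a'\}$ is
$$\nu(a)+\nu(a')+\varphi_b(i),$$
where $\nu$ is any map from vertices to $\mathbb F_2$ and each $\varphi_b$ is an affine function on $\mathbb F_2^s$. Its dimension is at most $v+\ell(s+1)$.

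By (2), every line packet and cover packet contributes an element of $\mathcal C$ to the array of labels. So does a test packet with $\sigma(z)=\sigma(x)+\sigma(y)$: take $\nu(a)=\operatorname{Tr}\sigma(x)$, $\nu(a')=\operatorname{Tr}\sigma(y)$, and $\nu=0$ elsewhere. All test packets have this property except with probability $\ell DR\gamma\le\delta$.

For a uniform atom $U$, the bit $\operatorname{Tr}\sigma(U)$ is $o(1)$-close to uniform. This is because $\sigma$ is a nonzero linear function of the first column for all but a $d/q$ fraction of the choices of the other columns. The $\ell$ slots of a word receive uniform atoms from different line packets, so $L(w_i)$ is $o(1)$-close to uniform.

*The unsatisfiable case.* Fix $f_1,\dots,f_D$. Call a contribution to a slot *private* if it is independent of all other contributions. We make every contribution private in four steps, each of which changes $\mathbb E\prod_if_i(w_i)$ by at most $\delta'$.

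**Step 1: the atoms $z$.** Consider a test packet for an edge $\{a,a'\}$ of matching $j$. Word $j$ receives only $z$, since no other edge of that matching touches $a$ or $a'$. Every other matching is induced and does not contain $\{a,a'\}$, so it covers at most one of $a,a'$. The corresponding word receives one copy of $x$, one copy of $y$, or nothing.

Conditioned on all other contributions, $\prod_if_i(w_i)$ therefore has the form $F(x)F'(y)H(z)$. By Lemma 4.7, replacing $z$ by a private uniform atom costs at most $\gamma$. Doing so for all test packets costs at most $\delta'$. Each slot now has $R$ private uniform atoms.

**Step 2: the line packets.** Let $X_1,\dots,X_D$ be the atoms of a line packet. Each pair is distributed as $(U,U+u\omega^T)$, with $U,u,\omega$ independent and uniform. The Fourier coefficient of the increment at a matrix $M\ne0$ is
$$\mathbb E\chi(u^TM\omega)=\Pr[M\omega=0]\le1/q.$$
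Hence, for $i\ne i'$ and all real functions $g,g'$,
$$|\operatorname{Cov}(g(X_i),g'(X_{i'}))|\le\|g\|_2\|g'\|_2/q.\tag{6}$$

For each $b$, replace the line packets one at a time by $D$ private uniform atoms. When we reach the $r$-th packet, each slot $(i,b)$ has $R+r-1$ private uniform atoms. Condition on everything except these atoms and the packet, and average over these atoms. The product becomes $\prod_ig_i(X_i)$, where $|g_i|\le1$ and, by Lemma 4.8, $\operatorname{Var}g_i\le1/(R+r)$.

Write $g_i=\mathbb Eg_i+h_i$, so that $|h_i|\le2$. After the replacement, the conditional expectation is $\prod_i\mathbb Eg_i$. The replacement therefore costs at most
$$\sum_{I\subseteq[D],\,|I|\ge2}\Big|\mathbb E\prod_{i\in I}h_i(X_i)\Big|.$$
Terms with $|I|=2$ are $o(1)$ by (6). For distinct $i,i',i''$, Cauchy–Schwarz and (6) give
$$\mathbb E|h_ih_{i'}h_{i''}|\le\|h_i\|_2\big(\|h_{i'}\|_2^2\|h_{i''}\|_2^2+16/q\big)^{1/2}\le(R+r)^{-3/2}+o(1).$$
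So the cost is at most $4^D(R+r)^{-3/2}+o(1)$.

The number of packets is constant. Summing over $r\ge1$ and over $b$ gives at most $2\ell4^D/\sqrt R+o(1)\le\delta'$. The main term does not depend on the number of line packets, which is why $R$ could be chosen first. Grouping the new atoms into lists, each slot now has $R_{\Lambda d}$ private samples from $\mu_{\Lambda d}$.

**Step 3: the cover packets.** Process the levels $k=\Lambda d-1,\dots,0$ in this order. Assume that each slot has $R_{k+1}$ private samples from $\mu_{k+1}$.

A level-$k$ packet for $(j,b)$ gives each slot $(i,b)$ with $i\ne j$ a list $Y'$ of law $\mu_{k+1}$. It gives word $i$ nothing else. Condition on everything except this packet and the private $\mu_{k+1}$-samples in slot $(i,b)$, and average over those samples. The product becomes $g(Y')\,W$, where $|W|\le1$ collects the factors of the other words, and $\operatorname{Var}g\le1/R_{k+1}$ by Lemma 4.8. Replacing $Y'$ by a private sample costs
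$$\big|\mathbb E[(g(Y')-\mathbb Eg)W]\big|\le R_{k+1}^{-1/2}.$$

There are at most $\ell D^2R_k$ such replacements at level $k$, with total cost at most $\delta'/(\Lambda d)$. After them, the list that each packet gives to its own slot $(j,b)$ is private too. Each slot now has $R_k$ private samples from $\mu_k$, and the induction continues.

**Step 4: the lists $x$ and $y$.** Each slot has $R_0$ private samples from $\mu_0$, and a test packet gives each word at most one list. The argument of Step 3 replaces all copies of $x$ and $y$ by private samples, at total cost at most $\ell D^2R/\sqrt{R_0}\le\delta'$.

We have reached a distribution with independent words $w'_1,\dots,w'_D$, which does not depend on the $f_i$. It satisfies
$$\Big|\mathbb E\prod_if_i(w_i)-\prod_i\mathbb Ef_i(w'_i)\Big|\le4\delta'.$$
Taking all functions but one equal to $1$ gives $|\mathbb Ef_i(w_i)-\mathbb Ef_i(w'_i)|\le4\delta'$. So the corpus is $4(D+1)\delta'$-quasi-random, as required. ∎

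## C Proof for the Likelihood Gap

We first show that quasi-random corpora have no useful topics. Some care is needed, since log-likelihoods are unbounded.

**Lemma C.1.** *For all $K',D$ and $\epsilon>0$ there is a $\delta>0$ such that, on a $\delta$-quasi-random corpus, every model with $K'$ topics has gain at most $\epsilon$. For a given matrix $A$, this conclusion requires the inequality of Definition 4.3 only for a constant number of tuples of functions, which can be computed from $A$.*

**Proof.** Assume $\epsilon\le1$ and let $\gamma=\epsilon/(2K')$. Put $a_w=\sum_kA_{w,k}$. If some $a_w$ is zero, the gain is $-\infty$. Otherwise, let the *color* $c(w)$ be the vector $(A_{w,k}/a_w)_k$ with each entry rounded up to a positive multiple of $\gamma$. There are at most $C=(1+1/\gamma)^{K'}$ colors. For every $k$,
$$A_{w,k}\le a_wc(w)_k,\qquad\sum_wa_wc(w)_k\le1+\gamma K'.$$
Thus $P(\mathbf w)\le\Phi(\mathbf w)\prod_ia_{w_i}$, where
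$$\Phi(\mathbf w)=\mathbb E_{\theta\sim\tau}\prod_i\langle\theta,c(w_i)\rangle\in[\gamma^D,2^D]$$
depends only on the colors of the words.

Let $\mathbb E'$ denote expectation when the $w_i$ are drawn independently from their marginals. Apply quasi-randomness to the $C^D$ tuples of indicators of colors. This gives $|\mathbb E\ln\Phi-\mathbb E'\ln\Phi|\le C^D\delta D\ln(2/\gamma)$.

The marginals of the $D$ positions average to $p$. Hence Jensen's inequality and the AM–GM inequality give
$$\mathbb E'\ln\Big(\Phi\prod_i\frac{a_{w_i}}{p(w_i)}\Big)\le\ln\mathbb E_\theta\prod_i\mathbb E'\frac{a_{w_i}\langle\theta,c(w_i)\rangle}{p(w_i)}\le\ln\mathbb E_\theta\Big(\sum_wa_w\langle\theta,c(w)\rangle\Big)^D\le D\gamma K'.$$
The terms $\ln(a_{w_i}/p(w_i))$ have the same expectation under $\mathbb E$ and $\mathbb E'$. Therefore $G(P)\le\epsilon/2+C^D\delta\ln(2/\gamma)$, which is at most $\epsilon$ for small $\delta$. ∎

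In both proofs below, we apply Theorem 4.5 with $\varepsilon$ from Assumption 2.2, and with $\delta\le2^{-\ell-1}$ small enough for Lemma C.1. Unsatisfiable formulas then give No corpora. It remains to show that satisfiable formulas give Yes corpora, for then a polynomial-time distinguisher would decide 3SAT in time $2^{O(n^\varepsilon)}$.

The search statements follow as well. Given the output $A$ of a search algorithm, evaluate the tests of Lemma C.1. On a No corpus all of them pass. If $A$ has gain more than $\epsilon$ under some prior, one of them fails.

For a satisfiable formula, let $\alpha_k$ be the total frequency of the words with label $k\in\mathbb F_2^\ell$. Then $0<\alpha_k\le2^{1-\ell}$. Define
$$A^*_{w,k}=\frac{p(w)}{\alpha_k}\,\mathbf 1[L(w)=k].$$
These $2^\ell$ topics have disjoint supports, so every word is an anchor word. Also $A^*\alpha=p$. For $c\in\mathcal C$, let $\theta^c$ be the empirical distribution of the $D$ entries of $c$. If a document has labels $c$, then
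$$(A^*\theta^c)_{w_i}\ge\frac{2^{\ell-1}}D\,p(w_i)\quad\text{for every }i.\tag{7}$$

**Proof of Theorem 4.1.** Let $\ell=\lfloor\log_2K\rfloor$. By Behrend (1946), there is a $D=\ell\exp(O(\sqrt{\ln\ell}))$ such that $[D]$ contains a set $S$ of size $\ell$ with no nontrivial three-term arithmetic progression. We may also assume $D\ge\ell(1+\lceil\log_2D\rceil)$.

Following Ruzsa and Szemerédi (1978), take the bipartite graph with sides $[2D]$ and $[3D]$ whose $i$-th matching is $\{(i+b,i+2b):b\in S\}$, for $i\in[D]$. The matchings are edge-disjoint. They are also induced. Indeed, if $(i+b_1,i+2b_2)=(i'+b,i'+2b)$, then $b_1+b=2b_2$, which forces $b=b_1=b_2$ and $i=i'$. So this is a $(D,\ell)$-graph with $5D$ vertices, and $|\mathcal C|\le2^{6D}$.

Use the topics $A^*$. Let the prior choose $\alpha$ with probability $1/2$, and otherwise choose $\theta^c$ for a uniform $c\in\mathcal C$. Every document has $P(\mathbf w)\ge\frac12\prod_ip(w_i)$. By (7), all but a $\delta$ fraction of documents have
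$$P(\mathbf w)\ge2^{-6D-1}\big(2^{\ell-1}/D\big)^D\prod_ip(w_i).$$
Since $\delta\ell\le1$, we obtain
$$G(P)\ge\ln(2^\ell/D)-O(1)\ge\ln K-\ln\ln K-O(\sqrt{\ln\ln K}).\qquad∎$$

**Proof of Theorem 4.2.** Classify the edges of the $32$-dimensional hypercube by their direction and by the parity of the other $31$ coordinates. This gives $64$ induced matchings with $2^{30}$ edges each. Let $\ell$ be the largest multiple of $2^{30}$ with $2^{11\ell+1}\le K$. Disjoint copies of the hypercube form a $(64,\ell)$-graph with $4\ell$ vertices. So $D=64$ and $|\mathcal C|\le2^{11\ell}\le K/2$.

Take one topic $A^*\theta^c$ for each $c\in\mathcal C$, and let all the remaining topics equal $p$. Call this matrix $A$.

Both priors in the theorem satisfy $\Pr[\theta_k>1/2]\ge1/(4K)$ for every $k$. This is clear for the uniform mixture of unigrams. For the Dirichlet prior, $\theta_k$ has density
$$\frac{\sin(\pi/K)}{\pi}\,t^{1/K-1}(1-t)^{-1/K}\ \ge\ \frac2{\pi K}\qquad(0<t<1).$$
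The events $\theta_k>1/2$ are disjoint, so
$$P(\mathbf w)\ge\frac{2^{-64}}{4K}\sum_k\prod_iA_{w_i,k}.$$

At least half of the topics equal $p$, so every document has $P(\mathbf w)=\Omega(1)\prod_ip(w_i)$. By (7), all but a $\delta$ fraction have $P(\mathbf w)=\Omega(2^{64\ell}/K)\prod_ip(w_i)$. Hence
$$G(P)\ge\Big(\frac1{11}-\frac1{64}\Big)\ln K-O(1),$$
which exceeds $\frac1{14}\ln K$ for large $K$. ∎
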